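# Sharp convergence conditions for global optimization using numerical estimates of derivatives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies the global search algorithm AGMND, which replaces derivatives of the objective function by difference quotients. Its known convergence condition requires the estimate $m$ of the Lipschitz constant $L$ of the derivative to exceed $L$ by a factor of order $\varepsilon^{-2}$, where $\varepsilon$ is the accuracy. For a reliability parameter $r>1+\sqrt2$, we replace this factor by an explicit constant $\kappa(r)<5$. The function need only be Lipschitz with curvature bounded from above by $L$. If $m\ge\kappa(r)L$ from some step on, and the ends of the search interval are not global minimizers, then the limit points of the algorithm are exactly the global minimizers. The constant cannot be reduced for any $r\ge3$. For $r\ge15$ it cannot be reduced even for functions with an $L$-Lipschitz derivative. When the curvature bound and the condition on $m$ hold in each variable, the nested multidimensional algorithm has an error of order $\varepsilon^2$, although its reduced functions may be non-smooth and are computed inexactly.

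**KEYWORDS** Multiextremal optimization; global search algorithms; numerical derivatives; semiconcave functions; convergence conditions; dimensionality reduction

## 1. Introduction

Consider the global optimization problem

$$\varphi^*=\min\{\varphi(y):y\in D\},\qquad D=[a_1,b_1]\times\dots\times[a_N,b_N],\tag{1}$$

in which $\varphi$ may have many local minima and is expensive to evaluate. Finitely many values of $\varphi$ give information about $\varphi^*$ only under some regularity assumption. A common one is the Lipschitz condition

$$|\varphi(y)-\varphi(y')|\le L_0\|y-y'\|,\qquad y,y'\in D.\tag{2}$$

Faster methods become possible if the partial derivatives are Lipschitz as well:

$$|\varphi_i'(y)-\varphi_i'(y')|\le L_i\|y-y'\|,\qquad 1\le i\le N.\tag{3}$$

We shall mostly use only a one-sided consequence of (3):

$$\varphi(y)-\tfrac12L_iy_i^2\ \text{ is concave in } y_i,\qquad 1\le i\le N.\tag{4}$$

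Here $L_i>0$. For $N=1$ we write $L$ for $L_1$ and call a function satisfying (4) *$L$-semiconcave* [4]. Such a function may have corners.

Methods that use exact derivatives to build piecewise quadratic minorants were developed in [2,5,14] and accelerated in [13,15]. For the smooth minorants, global convergence holds when the estimate of $L$ stays bounded and is eventually at least $L$; see [14] and [13, Theorem 3.2]. Brent [3, Chapter 6] gave a different method, which needs only function values and a known upper bound on the second derivative. He also observed that such a bound survives minimization over other variables, and used this to treat several variables recursively.

The Adaptive Global Method using Numerical Derivatives (AGMND) [6,7,10] puts difference quotients into the smooth construction and estimates $L$ during the search. The resulting auxiliary functions need not be minorants. Gergel and Goryachih [7, Theorem 3.3] give the sufficient condition of convergence

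$$m\ge(1+\gamma)L,\qquad \gamma=4(b-a)/\varepsilon^2,\tag{5}$$

for a function with an $L$-Lipschitz derivative on $[a,b]$. Here $m$ is the estimate of $L$ and $\varepsilon$ is the accuracy. To our knowledge, (5) is the best condition available for this algorithm. For $b-a=1$ and $\varepsilon=10^{-3}$ it asks for $m>4\cdot10^6L$. It also does not apply to the nested reduction scheme [11,16], whose reduced functions can be non-smooth. Convergence in that setting is left open in [7, Section 5].

The main contribution of this paper is to replace (5) by

$$m\ge\kappa(r)L,\qquad \kappa(r)=(2+\sqrt2)\,\frac{2r(2r-1)}{4r^2-4r-1},\tag{6}$$

where $r>1+\sqrt2$ is the reliability parameter, and to weaken the smoothness assumption to (2) and (4). The function $\kappa$ decreases from $4.986\ldots$ to $2+\sqrt2$. For instance, $\kappa(3)=4.453\ldots$ and $\kappa(15)=3.540\ldots$. We show that (6) is the exact threshold for semiconcave functions when $r\ge3$, and for functions satisfying (3) when $r\ge15$.

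We also bound the error of the nested algorithm under (6). If the minimum is not attained at an end of the interval, corners do not make the estimate $m$ unbounded, and we obtain a bound on the number of trials. This bound has the integral form known for the Piyavskii method and its relatives [1,12]. The inheritance of (4) by reduced functions is Brent's observation, and treating the inner errors as one-sided noise follows [9].

Section 2 describes the algorithm, and Section 3 establishes its convergence conditions. Section 4 deals with the nested scheme. Section 5 constructs examples in which convergence fails below the threshold.

## 2. One-dimensional algorithm with numerical derivatives

Let $N=1$ and $D=[a,b]$. An evaluation of the function is called a *trial*. The first two trials are made at $a$ and $b$. At step $k\ge1$ there are $k+1$ trial points, and the next one is chosen as follows.

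**Rule 1.** Order the trial points as $a=x_0<x_1<\dots<x_k=b$. Let $z_i$ be the value obtained at $x_i$, and put $h_i=x_i-x_{i-1}$.

**Rule 2.** Put $\dot z_i=(z_i-z_{i-1})/h_i$ for $1\le i\le k$, and $\dot z_0=\dot z_1$.

**Rule 3.** Compute

$$M_i=\frac{\max\{\dot z_i-\dot z_{i-1},\ 2(\dot z_{i-1}-\dot z_i)\}}{h_i},\qquad m=m_k=\max\Big\{\mu,\ r_k\max_{1\le i\le k}M_i\Big\}.\tag{7}$$

If this gives zero, put $m_k=1$. Here $\mu\ge0$ and $r\le r_k\le\bar r$.

**Rule 4.** Put $u_i=(\dot z_i-\dot z_{i-1})/(mh_i)$, $\alpha_i=\alpha(u_i)$ and $\beta_i=\beta(u_i)$, where

$$\alpha(u)=\frac1{2(1+u)}-\frac{1+u}4,\qquad \beta(u)=1-\frac1{2(1+u)}-\frac{1+u}4.$$

With $s_+=\max\{s,0\}$, define for $0\le\tau\le1$

$$\begin{aligned}g_u(\tau)&=-\tfrac12\tau^2+(\tau-\beta(u))_+^2-(\tau-1+\alpha(u))_+^2,\\ \widehat\varphi(x_i-\tau h_i)&=(1-\tau)z_i+\tau z_{i-1}+mh_i^2\,g_{u_i}(\tau).\end{aligned}\tag{8}$$

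The *middle piece* of the $i$th interval is $[\bar x_i,\bar{\bar x}_i]=[x_{i-1}+\alpha_ih_i,\ x_i-\beta_ih_i]$. The *characteristic* $R(i)$ is the minimum of $\widehat\varphi$ on this piece.

**Rule 5.** Select the first index $t$ for which $R(t)$ is least.

**Rule 6.** Stop if $h_t\le\varepsilon$, and return $\min_i z_i$. Otherwise make the next trial at the minimizer $x^{k+1}$ of $\widehat\varphi$ on $[\bar x_t,\bar{\bar x}_t]$.

Statements about limit points refer to the infinite run with $\varepsilon=0$.

**Notes.** 1. Formula (7) with $\mu=0$ is formulas (8)–(10) of [7] after substitution of Rule 2. The optional lower bound $\mu$ is the usual safeguard, as in [13].

2. One has $g_u(0)=g_u(1)=g_u'(0)=0$ and $g_u'(1)=u$. Thus $\widehat\varphi$ is continuously differentiable on $[a,b]$, with $\widehat\varphi(x_i)=z_i$ and $\widehat\varphi'(x_i)=\dot z_i$. Its second derivative is $m$ on the middle pieces and $-m$ elsewhere. This is the smooth auxiliary function of [14]; see [13, (3.2)–(3.4)]. The printed formulas (12)–(14) of [7] contain misprints, and we use the form in which the three parabolas join.

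3. The construction requires $\alpha_i,\beta_i>0$, which is condition (20) of [7] and is equivalent to $|u_i|<\sqrt2-1$. Rule 3 gives

$$-\frac1{2r}\le u_i\le\frac1r.\tag{9}$$

Except in Proposition 3.6, **we assume $r>1+\sqrt2$**, so that this requirement holds automatically. The choice $r_k=3+10/k$ used in the multidimensional experiments of [7] is covered with $r=3$.

4. On the range (9), $\alpha$ decreases, $\beta$ increases, and $0.171<\beta<0.293$. Also $\alpha(0)=\beta(0)=1/4$ and $1-\alpha-\beta=(1+u)/2$. On the middle piece,

$$g_u(\tau)=\tfrac12(\tau-2\beta)^2-\beta^2\ge-\beta^2>-\tfrac1{10},\tag{10}$$

and the point $\tau=2\beta$ belongs to this piece. Finally,

$$\beta(-\ell)=\frac{1-\nu}4\ \ \text{with}\ \ \nu=\frac{\ell(1+\ell)}{1-\ell},\qquad\qquad \frac1{2\kappa(r)}=(2-\sqrt2)\,\beta\Big(-\frac1{2r}\Big).\tag{11}$$

## 3. Convergence conditions

Write $\kappa=\kappa(r)$, $\theta=\min\{\alpha(1/r),1/6\}>0$ and $\eta=1/(1000r)$. We begin with properties that do not depend on the function being minimized.

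**Lemma 3.1:** *Whatever values the trials return, the following statements hold.*

1. *$R(t)$ is the minimum of $\widehat\varphi$ on $[\bar x_1,\bar{\bar x}_k]$. If $x^{k+1}$ is not an end of this segment, then $\widehat\varphi'(x^{k+1})=0$.*
2. *Both parts of a divided interval have length at least $\theta h_t$. In an infinite run $h_t\to0$. At every step,*
$$R(t)\ge\min\{z_{t-1},z_t\}-mh_t^2/10.\tag{12}$$
3. *$x_{i-1}-\bar x_1\ge h_i/4$ for $i\ge2$.*
4. *$h_{i-1}\le15h_i$ for $i\ge2$.*

**Proof:** The function $\widehat\varphi$ is smooth, and it is concave between consecutive middle pieces. This gives statement 1.

In statement 2, the bound on the lengths follows from (9), and (12) follows from (10). Each division decreases $\sum_i h_i^2$ by at least $2\theta^2h_t^2$, so $h_t\to0$.

Since $u_1=0$, the first interval is always divided at a distance of at least $h_1/4$ from $a$. By induction, $h_i\le3(x_{i-1}-a)$ for $i\ge2$. As $\bar x_1-a=h_1/4\le(x_{i-1}-a)/4$, statement 3 follows.

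We prove statement 4 by induction. Suppose that the selected interval is divided into a left part of length $d$ and a right part of length $d'$. Then $d\le5d'$ because $\beta_t>1/6$, and the ratio $d'/h_{t+1}$ is smaller than $h_t/h_{t+1}$. It remains to bound $h_{t-1}/d$ when $t\ge2$.

Suppose first that $\widehat\varphi'(x^{k+1})=0$. Since $|\widehat\varphi''|\le m$, we have $z_{t-1}\le R(t)+md^2/2$ and $|\dot z_{t-1}|\le md$. With $e=\beta_{t-1}h_{t-1}$,

$$R(t)\le\widehat\varphi(\bar{\bar x}_{t-1})=z_{t-1}-\dot z_{t-1}e-\tfrac12me^2\le R(t)+\tfrac12m(d^2+2de-e^2).$$

Hence $e\le(1+\sqrt2)d$, and so $h_{t-1}\le15d$.

Otherwise $t=k$ and $x^{k+1}=\bar{\bar x}_k$, so $d\ge0.7h_k$. The $(k-1)$th interval lies in the left part of the division that created the last interval. Therefore $h_{k-1}\le5h_k\le15d$. ■

Suppose that $z_{i-2},z_{i-1},z_i$ are values of a function whose derivative is $\omega$-Lipschitz on $[x_{i-2},x_i]$. Then $|\dot z_i-\dot z_{i-1}|\le\omega(h_{i-1}+h_i)/2$, and statement 4 gives

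$$M_i\le16\,\omega.\tag{13}$$

In particular, the estimates $m_k$ are bounded for every function with a Lipschitz derivative. Inequality (13) also shows how restrictive (5) is. For $b-a=1$ and $\varepsilon=10^{-3}$, the adaptive term in (7) can satisfy (5) only if $r_k>250\,000$.

The next lemma takes the place of the minorant property. It concerns the least characteristic, and its proof uses intervals to the left of the given point as well as the interval that contains it.

**Lemma 3.2:** *Let $c\in[x_{j-1},x_j]$ and $F\in\mathbb R$. Suppose that*

$$z_i\le F+\frac m{2\kappa}(x_i-c)^2\qquad\text{for } i=j-1,\ j.$$

*Then $R(t)\le F-\eta\,mh_j(x_j-c)$.*

**Proof:** By translation and scaling, assume $F=0$ and $m=h_j=1$. Put $w=x_j-c\in[0,1]$, $u=u_j$ and $\beta=\beta_j$. We must show that $R(t)\le-\eta w$. For every $\sigma\ge1/(2\kappa)$, the hypothesis gives

$$(1-\tau)z_j+\tau z_{j-1}\le\sigma[(1-\tau)w^2+\tau(1-w)^2]=\sigma[\tau+w(w-2\tau)].\tag{14}$$

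*Case 1: $u\ge0$.* Put $\tau_0=\sqrt2/4$. The points $\tau_0$ and $1-\tau_0$ both belong to the middle piece. Since $\beta\ge1/4$, at each of them

$$g_u(\tau)\le-\tfrac12\tau^2+(\tau-\tfrac14)^2=-(\sqrt2-1)/8.$$

Take $\sigma=1/(2\kappa)$. Choose $\tau=\tau_0$ if $w\le1/2$, and $\tau=1-\tau_0$ otherwise. Then (14) is at most $\sigma\tau_0$. By (11), $\sigma\tau_0\le\frac{\sqrt2-1}8\big(1-\frac1{2r}\big)$. Thus $R(j)\le-(\sqrt2-1)/(16r)\le-\eta w$.

In the remaining cases $u=-\ell<0$, so $j\ge2$. Here $\ell\le1/(2r)<(\sqrt2-1)/2$. Put $\sigma=(2-\sqrt2)\beta$, and define $\nu$ by (11). Then

$$\sigma\ge1/(2\kappa)>0.1,\qquad 0<\nu<0.316,\qquad \ell\ge0.65\,\nu.$$

*Case 2: $u<0$ and $w\le3.5\beta$.* Take $\tau=\sqrt2\beta+2\sigma w$. This point belongs to the middle piece, because

$$0\le\tau-\beta\le(3-\sqrt2)\beta\le(3-\sqrt2)/4<(1-\ell)/2.$$

Adding (10) and (14), we obtain

$$R(j)\le\sigma w^2+\beta^2-\tfrac12\tau^2=\sigma w\,[(1-2\sigma)w-2\sqrt2\beta]\le-\sigma\beta(2\sqrt2-2.8)\,w.$$

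The coefficient satisfies $\sigma\beta(2\sqrt2-2.8)>0.00047>\eta$.

*Case 3: $u<0$ and $w>3.5\beta$.* Now

$$z_{j-1}\le\sigma(1-3.5\beta)^2=\frac{2-\sqrt2}{256}(1-\nu)(1+7\nu)^2\le0.0023+0.045\,\nu.\tag{15}$$

The last step uses $(1-\nu)(1+7\nu)^2=1+\nu(13+35\nu-49\nu^2)\le1+19.25\,\nu$. Put $e=0.1+\nu/3<1/4$.

Suppose that $\dot z_{j-1}\ge e$. By Lemma 3.1(3), the point $x_{j-1}-e$ lies in $[\bar x_1,\bar{\bar x}_k]$. Using Lemma 3.1(1), the bound $\widehat\varphi''\le1$ and (15), we get

$$R(t)\le\widehat\varphi(x_{j-1}-e)\le z_{j-1}-\tfrac12e^2\le-0.0027+0.0117\,\nu-\nu^2/18<-0.002.$$

If instead $\dot z_{j-1}<e$, then $\dot z_j=\dot z_{j-1}-\ell\le0.1-0.3\,\nu$. Evaluating (8) at $\tau=2\beta$ gives

$$R(j)\le z_{j-1}+\frac{1+\nu}2\,\dot z_j-\frac{(1-\nu)^2}{16}\le-0.0102+0.07\,\nu-0.2125\,\nu^2<-0.004.$$

In both displays the final inequality holds for all real $\nu$. Each bound is less than $-\eta w$. ■

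Let $\varphi$ be $L$-semiconcave, and let $x^*\in(a,b)$ be a global minimizer. Concavity gives $\varphi(x)\le\varphi^*+p(x-x^*)+L(x-x^*)^2/2$ for some $p$. Minimality on both sides of $x^*$ forces $p=0$. Therefore

$$\varphi(x)\le\varphi^*+\tfrac12L(x-x^*)^2,\qquad x\in[a,b].\tag{16}$$

The next two theorems allow inexact values, as the nested scheme will require. We say that the trials have *error at most $\delta$* if the value returned at $x$ lies in $[\varphi(x),\varphi(x)+\delta]$.

**Theorem 3.3:** *Let $\varphi$ be continuous and $L$-semiconcave, and let the trials have error at most $\delta$. At every step with $m_k\ge\kappa L$,*

$$\min_iz_i\le\varphi^*+\delta+\tfrac12Lh_t^2.$$

*In particular, if $m_k\ge\kappa L$ at the stopping step, the returned value is at most $\varphi^*+\delta+L\varepsilon^2/2$.*

**Proof:** If $a$ or $b$ is a global minimizer, the assertion follows from the first two trials. Otherwise take an interior global minimizer $x^*$. Put $F=\varphi^*+\delta$, $E=\min_iz_i-F$ and $\lambda=m/(\kappa L)\ge1$. We may assume $E>0$.

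By (16), the numbers $P_i=L(x_i-x^*)^2/2$ satisfy $E\le z_i-F\le P_i$. Consequently

$$z_i\le F-(\lambda-1)E+\lambda P_i=F-(\lambda-1)E+\frac m{2\kappa}(x_i-x^*)^2.$$

Lemma 3.2 and (12) now give

$$F+E-mh_t^2/10\le R(t)\le F-(\lambda-1)E.$$

Thus $E\le mh_t^2/(10\lambda)=\kappa Lh_t^2/10\le Lh_t^2/2$. ■

This error bound does not deteriorate when $m$ is large. To exclude limit points that are not global minimizers, however, we need an upper bound on $m$. For non-smooth functions, (13) does not provide one.

**Theorem 3.4:** *Let $\varphi$ satisfy (2) and be $L$-semiconcave. Put $\Delta=\varphi-\varphi^*$, and suppose that $\min\{\Delta(a),\Delta(b)\}\ge\Delta_0>0$. Let $0\le\varepsilon<b-a$, let the trials have error at most $A\varepsilon^2$, and let $m_k\ge\kappa L$ for all $k\ge k_0$. Then $m_k\le C$ at every step. If $\varepsilon>0$, the number of trials is at most*

$$C\int_a^b\frac{dx}{\sqrt{\Delta(x)+\varepsilon^2}}.\tag{17}$$

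*The constant $C$ depends only on $b-a$, $L_0$, $L$, $\Delta_0$, $A$, $k_0$, $r$, $\bar r$ and $\mu$.*

**Proof:** The symbols $C_1,C_2,\dots$ denote constants depending only on the listed quantities.

We first use a variant of Glaeser's argument [8]. At a point $x$ of differentiability,

$$\varphi(x')\le\varphi(x)+\varphi'(x)(x'-x)+\tfrac12L(x'-x)^2.$$

Consider the segment from $x$ to $x-\varphi'(x)/L$. If it lies in $[a,b]$, then $\varphi'(x)^2\le2L\Delta(x)$. Otherwise it contains an end of $[a,b]$, and the value there is at most $\varphi(x)$. In that case $\Delta(x)\ge\Delta_0$, so $\varphi'(x)^2\le L_0^2\Delta(x)/\Delta_0$. Hence, for a suitable constant $G$,

$$|\varphi'|\le2G\sqrt\Delta\quad\text{almost everywhere}.\tag{18}$$

It follows that $\sqrt\Delta$ is $G$-Lipschitz.

Put $W_k=\max_{l\le k}m_l$ and $W_0=0$. Every interval has length at least $\theta\varepsilon$. We claim that at step $k$

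$$\sqrt{\Delta(x)}\le C_1\big(1+\sqrt{W_{k-1}}\big)h_i,\qquad x\in[x_{i-1},x_i].\tag{19}$$

For the initial interval, and for intervals created before step $k_0$, this follows from $h_i\ge\theta^{k_0}(b-a)$ and $\sqrt\Delta\le G(b-a)$.

Any other interval was created at a step $l\in[k_0,k-1]$ from an interval of length $H$, where $\varepsilon<H\le h_i/\theta$. At that step, (16) and Lemma 3.2 give $R(t)\le\varphi^*+A\varepsilon^2$. By (12), $\Delta\le(A+m_l/10)H^2$ at one end of the divided interval. The Lipschitz property of $\sqrt\Delta$ proves (19).

By Lemma 3.1(4), inequality (19) extends to $[x_{i-2},x_i]$ with a larger constant. By (18), the exact chord slopes on both intervals are then at most $C_2(1+\sqrt{W_{k-1}})h_i$ in absolute value. For $\varepsilon>0$, the errors change each slope by at most $A\varepsilon/\theta\le Ah_i/\theta^2$. Rule 3 therefore gives

$$m_k\le C_3\big(1+\sqrt{W_{k-1}}\big).$$

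Thus $W_k\le C_3(1+\sqrt{W_k})$, which bounds $W_k$.

Now (19) and $h_i\ge\theta\varepsilon$ give $\sqrt{\Delta+\varepsilon^2}\le C_4h_i$ on every interval. Each interval of the final partition therefore contributes at least $1/C_4$ to the integral in (17). ■

For example, if there are finitely many global minimizers and $\Delta$ grows at least quadratically near each of them, then (17) is $O(\log(1/\varepsilon))$.

We can now prove the main result.

**Theorem 3.5 (sufficient conditions of convergence):** *Let $r>1+\sqrt2$. Let $\varphi$ be Lipschitz and $L$-semiconcave on $[a,b]$, and let its values be computed exactly. Suppose that $m_k\ge\kappa(r)L$ for all sufficiently large $k$. Then:*

1. *Every global minimizer in $(a,b)$ is a limit point of $\{x^k\}$.*
2. *If neither $a$ nor $b$ is a global minimizer, the set of limit points coincides with the set of global minimizers.*
3. *If $\varphi'$ is Lipschitz and some global minimizer lies in $(a,b)$, every limit point is a global minimizer.*

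**Proof:** Let $x^*\in(a,b)$ be a global minimizer, and choose $j=j(k)$ so that $x_{j-1}\le x^*<x_j$. For large $k$, (12), (16) and Lemma 3.2 give

$$\varphi^*-mh_t^2/10\le R(t)\le\varphi^*-\eta m(x_j-x^*)^2.\tag{20}$$

The factor $m$ cancels, leaving $0<x_j-x^*\le10\sqrt r\,h_t$. Since $h_t\to0$, statement 1 follows.

The sequence $m_k$ is bounded: by Theorem 3.4 in statement 2, and by (13) in statement 3. From (12) and (20),

$$\min\{z_{t-1},z_t\}\le\varphi^*+m_kh_t^2/10\longrightarrow\varphi^*.$$

The point $x^{k+1}$ lies within $h_t$ of both ends of the selected interval. Hence $\varphi(x^{k+1})\to\varphi^*$, which proves statements 2 and 3. ■

The hypothesis on $m_k$ holds if $\mu\ge\kappa L$. It can also hold for $\mu=0$. Indeed, $M_i$ is at least the absolute value of the second divided difference $\varphi[x_{i-2},x_{i-1},x_i]$. Moreover, the divided difference on any three trial points is a convex combination of those on consecutive triples. So once three trial points satisfy $r\,|\varphi[x,x',x'']|\ge\kappa L$, condition (6) holds at all later steps.

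For smaller reliability parameters, the estimate may have to be corrected to keep $\alpha_i,\beta_i>0$. The following statement covers every such correction that remains bounded. It shows that one can then take $\gamma=4$ in (5).

**Proposition 3.6:** *Let $\varphi'$ be $L$-Lipschitz, and let some global minimizer lie in $(a,b)$. Replace Rule 3 by any rule that produces a bounded sequence $m_k>0$ with $|u_i|<\sqrt2-1$ at every step. If $m_k\ge5L$ for all large $k$, then every interior global minimizer is a limit point, and every limit point is a global minimizer.*

**Proof:** Let $x_{j-1}\le x^*<x_j$ as above. For $j\ge2$ we claim that $\dot z_{j-1}-\dot z_j\le Lh_j$. If $h_{j-1}\le h_j$, this follows from the Lipschitz property of $\varphi'$. Otherwise, (16) gives $z_{j-1}-\varphi^*\le Lh_j^2/2$, so both $\dot z_{j-1}$ and $-\dot z_j$ are at most $Lh_j/2$. Thus $u_j\ge-1/5$ for large $k$, including when $j=1$.

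The proof of Lemma 3.2 uses only the bound $u_j\ge-1/(2r)$, positivity of the $\alpha_i$ and $\beta_i$, and Lemma 3.1(1),(3). The last two statements remain valid here. The lemma therefore applies with $r=5/2$, and the right inequality in (20) holds.

Put $\pi_k=(x^{k+1}-x_{t-1})(x_t-x^{k+1})$. Each division decreases $\sum_i h_i^2$ by $2\pi_k$, so $\pi_k\to0$. Comparing $\widehat\varphi$ and $\varphi$ with their common chord gives

$$R(t)\ge\varphi^*-m_k\pi_k/2,\qquad \varphi(x^{k+1})\le R(t)+(m_k+L)\pi_k/2.$$

Together with the right inequality in (20), these imply $x_j\to x^*$ and $\varphi(x^{k+1})\to\varphi^*$. ■

## 4. Nested dimensionality reduction scheme

The reduced functions of problem (1) are defined by $\varphi_N=\varphi$ and

$$\varphi_{i-1}(y_1,\dots,y_{i-1})=\min_{y_i\in[a_i,b_i]}\varphi_i(y_1,\dots,y_i),\qquad 1\le i\le N.$$

Thus $\varphi_0=\varphi^*$. The nested algorithm does not know these functions and works with approximations $Z_i$. Put $Z_N=\varphi$. Let $Z_{i-1}(y_1,\dots,y_{i-1})$ be the value returned by AGMND for the function $y_i\mapsto Z_i(y_1,\dots,y_i)$, with accuracy $\varepsilon_i>0$. We call this a *run at level $i$*.

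Every run is finite by Lemma 3.1(2). The final answer $Z_0$ is the value of $\varphi$ at one of the computed points. The functions $Z_i$ may be discontinuous.

**Theorem 4.1:** *Let $\varphi$ satisfy (2) and (4); condition (3) is sufficient for this. Let $r>1+\sqrt2$.*

1. *If, for each $i$, every run at level $i$ has $m\ge\kappa(r)L_i$ at its stopping step, then*
$$0\le Z_0-\varphi^*\le\frac12\sum_{i=1}^NL_i\varepsilon_i^2.\tag{21}$$
2. *Suppose that $\mu\ge\kappa(r)L_i$ at each level $i$, and that all accuracies equal $\varepsilon<\min_i(b_i-a_i)$. Fix a level $i$ at which none of the functions $\varphi_i(y_1,\dots,y_{i-1},\cdot)$ attains its minimum at $a_i$ or $b_i$. Then every run at this level has $m_k\le C$ and makes at most*
$$C\int_{a_i}^{b_i}\big(\varphi_i-\varphi_{i-1}+\varepsilon^2\big)^{-1/2}\,dy_i$$
*trials. The constant $C$ does not depend on $\varepsilon$ or on $y_1,\dots,y_{i-1}$.*

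**Proof:** Each $\varphi_i$ is Lipschitz with constant $L_0$. It is also $L_i$-semiconcave in $y_i$, because $\varphi_i-L_iy_i^2/2$ is a minimum of functions concave in $y_i$.

Put $\delta_i=\frac12\sum_{l>i}L_l\varepsilon_l^2$. We show by downward induction that

$$\varphi_i\le Z_i\le\varphi_i+\delta_i$$

at all points where $Z_i$ is computed. This is clear for $i=N$. If it holds for $i$, then each run at level $i$ minimizes an $L_i$-semiconcave function using trials with error at most $\delta_i$. Theorem 3.3 gives the assertion for $i-1$. The case $i=0$ is (21).

In statement 2, the function

$$\min\{\varphi_i(\cdot,a_i),\ \varphi_i(\cdot,b_i)\}-\varphi_{i-1}$$

is continuous and positive on a compact set. It therefore has a positive lower bound $\Delta_0$. Apply Theorem 3.4 with this $\Delta_0$, with $k_0=1$, and with $A=\frac12\sum_{l>i}L_l$. ■

For $i=1$, the boundary assumption in statement 2 says only that no global minimizer lies on the faces $y_1=a_1$ or $y_1=b_1$. The bound on $m_k$ agrees with the experiments of [7], in which corners of $\varphi_1$ had little effect on the estimate.

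## 5. Examples of non-convergence below the threshold

The examples use the original, purely adaptive estimate, with $\mu=0$.

**Theorem 5.1:** *Let $\mu=0$, $r_k=r\ge3$ and $0<\kappa'<\kappa(r)$. There exist $L>0$ and a Lipschitz, $L$-semiconcave function $\varphi$ on $[0,1]$ such that:*

- *$\varphi(0)=\varphi(1)=0$ and $\varphi^*<0$;*
- *$m_k=\kappa'L$ for all large $k$;*
- *every trial returns a non-negative value, so no limit point is a global minimizer.*

*If $\kappa'<\kappa(\max\{r,15\})$, the function can be chosen with an $L$-Lipschitz derivative.*

**Proof:** We first find a run in which the estimate becomes constant. We then modify the function near $x=1$ and place a negative minimum in an interval that is never divided.

*Step 1. A run with an eventually constant estimate.* Put $c_0=37/38$ and

$$\psi_0(x)=\begin{cases}0.31x-x^2/2,&0\le x\le1/2,\\[2pt] 0.03\,\big[\tfrac{19}9(c_0-x)\big]_+^3,&1/2\le x\le1.\end{cases}$$

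This function is non-negative, has a 1-Lipschitz derivative, and vanishes exactly on $\{0\}\cup[c_0,1]$. The third trial is at $1/2$.

Let $k\ge2$. While $x_1=1/2$, we have $\dot z_1=0.06$, and $\dot z_2\le-0.06$ by convexity on $[1/2,1]$. Hence $m_k\ge1.44$. Once $x_1<1/2$, the first three points lie on the concave parabola, and

$$m_k\ge r(1+h_1/h_2).\tag{22}$$

So $1.44\le m_k\le16r$ for all $k\ge2$, the upper bound coming from (13).

For $c\in[c_0,1)$ and $x\in[1/2,1]$,

$$\psi_0(x)\le0.134\,(x-c)^2\le\frac{m_k}{2\kappa}(x-c)^2.$$

By Lemma 3.2, $R(t)<0$ for all $k\ge2$. The argument in (20) shows that the trials are dense in $[c_0,1]$. By (12), $R(t)\to0$ and every limit point is a zero of $\psi_0$.

On the middle piece of the first interval, $\widehat\varphi$ coincides with the parabola

$$\tfrac12m(x-v)^2+m\big(h_1^2/16-v^2/2\big),\qquad v=h_1/2-\dot z_1/m\le h_1/2.$$

While $h_1=1/2$, its value at $x=\sqrt2/8$ is less than $-m/200$. Since $R(t)\to0$, the first interval is eventually divided.

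At each such division, the parabola is positive at $0$ and negative at a positive point. Thus $v>h_1/\sqrt8>h_1/3$, and the new trial is at $v$. From then on $h_1/h_2>1/2$, and (22) gives $m_k>4.5$.

On $[0,1/2]$ we have $\psi_0(x)\ge0.06x$. By (10), an interval selected there satisfies

$$0>R(t)\ge0.06\,\theta h_t-1.6\,rh_t^2.$$

Its length is therefore bounded below, so this happens only finitely often. Hence each segment $[0,y]$ with $y<c_0$ contains finitely many trials. On the other hand, trials accumulate at $c_0$ from the left. Otherwise an interval of length bounded below would have a right neighbour of length tending to zero, contrary to Lemma 3.1(4).

Choose trial points $y'<y<c_0$ such that $|\psi_0''|\le1/(4r)$ on $[y',1]$. After some step $k_1$, both points have been tried, no further trial falls in $[0,y]$, and $m_k>4.5$. By (13), intervals to the right of $y$ have $rM_i\le4$. So $m_k$ equals a constant $m>4.5$, determined by the intervals in $[0,y]$. Their characteristics no longer change, and they are non-negative because $R(t)\to0$.

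*Step 2. Modification near the right end.* Fix $0<\ell\le1/(2r)$, and put

$$\sigma=(2-\sqrt2)\beta(-\ell),\qquad q=\sigma-\ell.$$

Then $0.112<\sigma<0.147$. Let $Q$ be the positive root of

$$Q=q+\frac{\ell}{2+2Q}.\tag{23}$$

The right side decreases in $Q$. Comparing the two sides at $1/40$ and at $\sigma$ gives $1/40<Q<\sigma$. Define $T_0=1$ and $T_{l+1}=2(T_l+Q)$. Then $QT_1>0.05$ and $Q-q=\ell/T_1$.

Choose a step after $k_1$ at which the last interval is selected and the last two intervals lie in $[c_0,1]$. The last interval is then divided at its midpoint.

Fix a large $n\ge3$. Introduce the coordinate $\xi=(1-x)/\rho$, with $\rho$ chosen so that the last interval is $0\le\xi\le2T_n$. Measure function values in units of $m\rho^2$. In these units the estimate equals 1. From now on, intervals and slopes refer to $\xi$ unless $x$ is mentioned.

Let $\chi:[0,2]\to[0,1]$ be smooth, equal to 1 on $[0,2-\theta]$, and zero near 2. Define $\psi$ as follows:

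- on $[0,T_1]$, it is piecewise linear through $(0,0)$, $(1,\sigma)$ and $(T_1,QT_1)$;
- on $[T_1,2T_n]$, it equals $Q\xi\,\chi(\xi/T_n)$;
- elsewhere it equals $\psi_0$.

Thus $\psi\ge0$. Its slopes on $[0,1]$ and $[1,T_1]$ are $\sigma$ and $q$. The second derivative of $Q\xi\,\chi(\xi/T_n)$ is $O(1/T_n)$. The runs for $\psi$ and $\psi_0$ agree up to and including the choice of the point $\xi=T_n$.

Consider an interval $[\xi_0,\xi_0+h]$ with chord slope $p$. Let $p'$ be the chord slope of its neighbour on the side of larger $\xi$. When the estimate is 1, we have $u=(p'-p)/h$. By (8) and (10), the middle parabola has its vertex at $\xi_0+d$ and has minimum value $V$, where

$$d=2\beta h-p,\qquad V=\psi(\xi_0)+\beta^2h^2-d^2/2.\tag{24}$$

*Step 3. The run for $\psi$.* We verify by induction that the estimate remains 1 and that statements (a)–(c) below hold.

Suppose that the estimate has so far remained 1. There is always an interval with zero values at both ends, and its characteristic is negative by (10). So only intervals with negative characteristics are divided. In particular, no interval in $0\le x\le y$ is divided.

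(a) *The interval $[T_n,2T_n]$ is divided before $[0,T_n]$.* These intervals have the same length and the same end values in opposite order. Their parameters $u$ are $Q/T_n>0$ and $-2Q/T_n<0$, respectively. For large $n$, both vertices lie inside the middle pieces, where $\partial V/\partial\beta=-2h(d-\beta h)<0$. At $\beta=1/4$ the two values would be equal by symmetry. Hence $[T_n,2T_n]$ has the smaller characteristic. It is divided at a point $\xi\le(2-\theta)T_n$.

(b) *An interval $[0,T_l]$ with $l\ge1$ can be divided only at $T_{l-1}$, and $[0,1]$ is never divided.* By (a), the first of these has $p=p'=Q$ when it is divided. Formula (24) gives $d=T_l/2-Q=T_{l-1}$, which lies in the middle piece. For $[0,1]$ we have $u=q-\sigma=-\ell$ and

$$V=\beta^2-(2\beta-\sigma)^2/2=0.$$

(c) *No trial falls in $(T_1-0.31,\,T_1)$ or $(T_1,\,T_1+0.44)$.* The first trial in either set would come from dividing an interval with end $T_1$, contained in $[1,T_1]$ or $[T_1,T_2]$. By Lemma 3.1(1), it would be at the vertex, where $\widehat\varphi<0$. Let $d$ be its distance from $T_1$. The bound $\widehat\varphi''\le1$ gives $QT_1<d^2/2$, so $d>0.31$. In $[T_1,T_2]$ we also have $u=0$ and $d=h/2-Q\le h/2$. Then (24) gives $0>V\ge QT_1-d^2/4$, so $d>0.44$.

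It remains to check the estimate after the new trial. Consider three consecutive trial points in $x\ge y'$.

Until $\xi=1$ is tried, all their values agree with the function obtained by using $Q\xi\,\chi(\xi/T_n)$ on the whole of $[0,2T_n]$. For large $n$, its second derivative on $x\ge y'$ is at most $1/(4r)$ in absolute value, in the original units. So (13) gives $rM_i\le4<m$.

After $\xi=1$ is tried, the same bound applies unless the central point is $1$ or $T_1$. In the first case $u=-\ell\ge-1/(2r)$. In the second case, (c) gives

$$0<u=\frac{\ell}{T_1h}\le\frac{\ell}{0.62}<\frac1r.$$

Neither triple raises the estimate. This completes the induction.

*Step 4. The semiconcave example.* Take $\ell=1/(2r)$ and $\Lambda=1/\kappa'$. By (11), $\Lambda>2\sigma$. On each of the three intervals

$$(\xi',\xi'')=(0,1),\qquad (T_1-0.31,\,T_1),\qquad (T_1,\,T_1+0.44),$$

subtract $\frac\Lambda2(\xi-\xi')(\xi''-\xi)$ from $\psi$. Call the result $\varphi$. No trial value has changed, so $\varphi$ and $\psi$ have the same run. The slope of $\varphi$ at $\xi=0$ is $\sigma-\Lambda/2<0$. Hence $\varphi^*<0$.

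Between its corners, $\varphi''\le\Lambda$. This includes the unmodified part of $\psi_0$, where the second derivative in the new units is at most $1/m<1/4.5<2\sigma$. The jump of the slope at $T_1$ is

$$\ell/T_1-0.75\,\Lambda/2<1/12-0.75\,\sigma<0.$$

The jumps at the other corners are also negative. Thus $\varphi$ is $\Lambda$-semiconcave in the new units. In the original units $L=\Lambda m$, so $m=\kappa'L$.

*Step 5. The example with a Lipschitz derivative.* Now take $\ell=1/(2\max\{r,15\})\le1/30$ and $\Lambda=1/\kappa'>2\sigma$. Here $\sigma>0.141$, and (23) gives $0.12<Q<0.15$.

The interval $[1,T_1]$ has length $1+2Q<1.3$ and end values at least $\sigma$. It has $u<1/60$, so $\beta<0.26$. By (10), its characteristic exceeds $0.141-(0.26\cdot1.3)^2>0$.

The interval $[T_1,T_2]$ has length $H=2+4Q$ and $u=0$. Formula (24) gives $V=2Q+\frac52Q^2-\frac14>0$. So neither interval is ever divided.

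Define $\varphi=\psi$ outside $[0,T_2]$. On $[0,1]$, put $\varphi=\sigma\xi-\frac\Lambda2\xi(1-\xi)$. On $[1,T_1]$, put

$$\varphi=\psi+\tfrac12\Lambda'(\xi-1)(T_1-\xi),\qquad \Lambda'=\frac{\Lambda+2\ell}{1+2Q}.$$

The slopes agree at $\xi=1$. Also $\Lambda'\le\Lambda$, because $\Lambda Q>0.282\cdot0.12>\ell$. The slope at $T_1$ is $Q-e$, where

$$e=\ell/T_1+\ell+\Lambda/2<0.7\Lambda.$$

On $[T_1,T_2]$, put

$$\varphi=\psi+\Lambda H^2g_u\Big(\frac{T_2-\xi}H\Big),\qquad u=\frac e{\Lambda H}<0.35<\sqrt2-1.$$

By Note 2 of Section 2, values and slopes agree at both ends. Thus $\varphi$ is continuously differentiable, with $|\varphi''|\le\Lambda$ almost everywhere. It has the same run as $\psi$ and a negative minimum. As before, $L=\Lambda m$. ■

**Notes.** 1. In these examples the error is at least $|\varphi^*|$ for every $\varepsilon$. For $r\ge3$, the constant $\kappa(r)$ therefore cannot be reduced in Theorem 3.3 or Theorem 4.1(1) either.

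2. In [7], inequality (5) is required "at some step". This must be understood as holding from that step on. Multiplying the function of Step 5 by a small positive number does not change its trial points. It makes $L$ arbitrarily small, while the estimate at the first step remains 1.

3. Step 1 shows that (6) is attainable with ordinary parameters. For $\psi_0$ and $r=3$, we have $L=1$ and eventually $m_k>4.5>\kappa(3)$.

## 6. Conclusion

For $r>1+\sqrt2$, the accuracy-dependent factor in the convergence condition of AGMND can be replaced by the constant $\kappa(r)<5$. The function need only be Lipschitz and semiconcave. If neither end of the search interval is a global minimizer, the limit points are then exactly the global minimizers, and the adaptive estimate stays bounded. Since semiconcavity passes to the reduced functions, the corresponding condition at every level gives the error bound (21) for the nested algorithm.

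The threshold is exact for semiconcave functions when $r\ge3$, and for functions with an $L$-Lipschitz derivative when $r\ge15$. For the latter class and $3\le r<15$, we have shown only that the threshold lies between $\kappa(15)\approx3.54$ and $\kappa(r)<4.46$. Its exact value in that range remains open, as do lower bounds for $r<3$ and the threshold for the three-point difference formulas mentioned in [7].
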